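# On the Existence and Consistency of Maximum Likelihood Estimates in the Time-Variant Poisson-Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation-Maximization (EM) algorithms for calibrating Poisson-Gaussian noise are designed to maximize a likelihood. We ask whether this likelihood has a maximum. When the gain, the offset, the Gaussian variance and the intensities are all unknown, it has none, for any data set. The reason is arithmetic: every finite sample lies close to arbitrarily fine lattices. For almost every array of $n$ samples, the supremum under the constraint $\sigma\ge\epsilon$ on the Gaussian standard deviation is $\epsilon^{-n/(n-1)+o(1)}$, and EM has infinitely many fixed points which are local maximizers. We then determine when constraints restore consistency. We assume unquantized data, true intensities bounded above and away from zero, and a growing number of frames. The number of pixels is arbitrary. Let $\mathcal N$ be the limiting Kullback-Leibler divergence per sample from the true law to the nearest Gaussian model with constant variance and nonincreasing linear trends. A floor $e^{-\kappa n}$ on the gain or on $\sigma$ gives a consistent estimator if $\kappa<\mathcal N$. If $\kappa>\mathcal N$, the estimated gain tends to zero. A lower bound on the noise-to-gain ratio also has an explicit threshold, and exact knowledge of this ratio may fail to ensure consistency.

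## 1 Introduction

The output of a photodetector is commonly described as a scaled Poisson count corrupted by Gaussian noise, and the parameters of this description must be calibrated from data. Jezierska, Chaux, Pesquet, Talbot and Engler [1] considered an image sequence in which every pixel bleaches exponentially and the Gaussian component has an unknown mean. They derived an EM algorithm [2] for this model. Likelihood methods have since been developed for sensors with very low read noise [3–5]. Local maxima obtained by shifting the offset by multiples of the gain are reported in [6], where annealing is proposed in order to reach the global maximum.

These methods presuppose that there is a global maximum. The supposition is plausible. In a finite Gaussian mixture, the likelihood diverges because one component can collapse on one observation while another explains the remaining ones [7]. This cannot happen here, since all the components share one variance. Where collapse does occur, two remedies are well understood. Any fixed lower bound on the ratios of the scale parameters gives consistency, provided that the true parameter satisfies it [8]. So does a floor $\exp(-n^\gamma)$, $0<\gamma<1$, on the scales themselves [9].

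We show that the Poisson-Gaussian likelihood nevertheless diverges, through a mechanism involving all the observations at once. When the gain tends to zero and the offset to $-\infty$, the density can be made to resemble a fine comb under a fixed Gaussian envelope. By Dirichlet's theorem, the comb can be tuned so that every observation falls on a tooth. We obtain the exact rate of divergence for almost all data. Our main result, Proposition 4.1, gives the point at which each of the two remedies stops working, for long unquantized sequences with intensities in a fixed compact subset of $(0,+\infty)$.

Chance alignments with a lattice are familiar in the search for an unknown quantum [10, 11]. They have been quantified heuristically in pulsar timing [12]. There, the comb is compared with a uniform distribution of phases. Here it competes with the true law inside one parametric family, and the cost of its envelope determines the threshold. To our knowledge, neither the divergence for arbitrary data nor the thresholds have been established before.

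Section 2 introduces the model and a decomposition of its log-likelihood. Section 3 deals with a fixed data set, and Section 4 with constrained estimators. Conclusions are drawn in Section 5. The technical estimates are proved in the appendices.

## 2 Problem

As in [1], one observes a realization $r$ of

$$R_i=\alpha Q_i+W_i,\qquad i=(s,t)\in\{1,\dots,S\}\times\{1,\dots,T\}.$$

All the variables $Q_i,W_i$ are independent, $Q_i$ is Poisson with mean $v_i=u_se^{-k_st}$, and $W_i$ is Gaussian with mean $c$ and variance $\sigma^2$. The sample size $n=ST$ satisfies $n>2S+3$. The parameter $\theta=(u,k,\alpha,c,\sigma)$ ranges over

$$\Theta=\{u_s>0,\ k_s\ge0,\ \alpha>0,\ c\in\mathbb R,\ \sigma>0\}.$$

The value $k_s=0$ is excluded in [1]. We include it to cover static scenes. By continuity, this does not affect the suprema of the likelihood under constraints on $(\alpha,c,\sigma)$.

| Symbol | Definition |
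|---|---|
| $P_v(j)$ | Poisson probability with mean $v$, zero for $j<0$ |
| $\phi_\sigma$, $\phi=\phi_1$ | centered Gaussian density with variance $\sigma^2$ |
| $\langle x\rangle$ | distance from $x$ to $\mathbb Z$ |
| $\rho=\sigma/\alpha$ | noise-to-gain ratio |
| $x_i=(r_i-c)/\alpha$ | observation in photon units |
| $m_i=c+\alpha v_i$ | mean of $R_i$ |
| $\psi(y)=y-1-\ln y$ | nonnegative function vanishing only at $y=1$ |
| $\mathcal C$ | cone of arrays that are affine and nonincreasing in $t$ for each $s$ |

Table 1: Notation.

The density of $R_i$ and the likelihood are

$$f_i(y)=\sum_jP_{v_i}(j)\,\phi_\sigma(y-c-\alpha j),\qquad f_R(r\mid\theta)=\prod_if_i(r_i).$$

We use the wrapped Gaussian density and its divergence from the uniform law:

$$\vartheta_\rho(x)=\sum_{j\in\mathbb Z}\phi_\rho(x-j)=1+2\sum_{l\ge1}e^{-2\pi^2\rho^2l^2}\cos 2\pi lx,\qquad D(\rho)=\int_0^1\vartheta_\rho\ln\vartheta_\rho .$$

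We have $\vartheta_\rho\le\vartheta_\rho(0)$ and $0<D(\rho)<\ln\vartheta_\rho(0)$. Both $D(\rho)$ and $\ln\vartheta_\rho(0)$ are continuous, with limits $+\infty$ as $\rho\to0$ and $0$ as $\rho\to+\infty$. The two series also give

$$\vartheta_\rho\ge\tfrac12\quad(\rho\ge1),\qquad \phi_\rho(\langle x\rangle)\le\vartheta_\rho(x)\le4\phi_\rho(\langle x\rangle)\quad(\rho\le1).\tag{1}$$

Set $g_i=f_i(r_i)/\vartheta_\rho(x_i)$. The normalized log-likelihood splits into a *lattice term* $F$ and an *envelope term* $G$:

$$\mathcal L(\theta)=\frac1n\ln f_R(r\mid\theta)=F(\theta)+G(\theta),\qquad F=\frac1n\sum_i\ln\vartheta_\rho(x_i),\quad G=\frac1n\sum_i\ln g_i .$$

The envelope term will be compared with the best Gaussian fit,

$$G_0=-\tfrac12\ln(2\pi e\widehat\tau^2),\qquad \widehat\tau^2=\min_{\ell\in\mathcal C}\frac1n\sum_i(r_i-\ell_i)^2 .$$

Throughout, $C$ is a positive constant which may change from line to line, and "w.h.p." means with probability tending to one.

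## 3 Nonexistence of the maximum likelihood estimate

### 3.1 Divergence of the likelihood

For constant data, the likelihood is clearly unbounded. Otherwise, set

$$d=\max_ir_i-\min_ir_i,\qquad \xi_i=\frac{r_i-\min_jr_j}{d},\qquad \Delta_p=\max_i\langle p\xi_i\rangle .$$

Dirichlet's theorem [13, Ch. I] states that, for $N$ real numbers $y_j$ and $\delta\in(0,1)$, some integer $p\in[1,\delta^{-N}]$ satisfies $\max_j\langle py_j\rangle\le\delta$.

**Proposition 3.1**

*(i) For every nonconstant $r\in\mathbb R^n$ and every $\epsilon\in(0,d)$,*

$$\sup_{\sigma\ge\epsilon}f_R(r\mid\theta)\ge(31d)^{-n}(d/\epsilon)^{n/(n-1)}.$$

*(ii) For almost every $r$, this supremum equals $\epsilon^{-n/(n-1)+o(1)}$ as $\epsilon\to0$.*

*(iii) For almost every $r$ and every $\underline c\in\mathbb R$, the likelihood is bounded on $\{c\ge\underline c\}$.*

*Proof.* (i) For an integer $p\ge1$ and a positive $\rho\ge\Delta_p$, define $\theta_{p,\rho}$ by

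$$u_s=p^2,\quad k_s=0,\quad\alpha=d/p,\quad c=\min_ir_i-dp,\quad\sigma=\rho\alpha .$$

Then $x_i=p^2+p\xi_i$. A nearest integer $q_i$ to $x_i$ belongs to $[p^2,p^2+p]$. By Stirling's inequality,

$$P_{p^2}(q_i)\ge\frac1{ep}\prod_{l=1}^p(1+l/p^2)^{-1}\ge\frac1{e^2p}.$$

Keeping only the term $j=q_i$ in $f_i$, we obtain

$$f_R(r\mid\theta_{p,\rho})\ge\Big(\frac{\phi(1)}{e^2d\rho}\Big)^n\ge(31d\rho)^{-n}.\tag{2}$$

Take $\rho=(\epsilon/d)^{1/(n-1)}$. Two of the $\xi_i$ equal $0$ and $1$, so Dirichlet's theorem provides $p\le\rho^{-(n-2)}$ with $\Delta_p\le\rho$. Then $\sigma\ge d\rho^{n-1}=\epsilon$, and (2) proves (i).

(ii) Constants may now depend on $r$. The possible mean arrays $(m_i)$ form a semialgebraic set of dimension at most $2S+1<n$, whose closure is therefore a null set. Every $r$ outside this closure is regular in the sense of Appendix B. For such $r$, $G$ is bounded above on $\Theta$. This follows from Lemma B.1(ii) when $\max(\alpha,\sigma)$ is small, and from Lemma A.1 otherwise.

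Fix $\mu>1/(n-2)$. Since $\sum_pp^{-\mu(n-2)}<\infty$, the Borel-Cantelli lemma shows that, for almost every $r$, $\Delta_p\ge p^{-\mu}/C$ for all $p\ge1$.

Given $\theta$, let $\Delta=\max_i\langle x_i\rangle$, and let $p\ge0$ be the difference between the integers nearest to $\max_ix_i$ and $\min_ix_i$. Then $|p-d/\alpha|\le2\Delta$ and $\Delta_p\le4\Delta$. Considering $p=0$ and $p\ge1$ separately gives

$$\Delta\ge\alpha^\mu/C\quad(\alpha\le1),\qquad\alpha\Delta\ge1/C\quad(\alpha\ge1).$$

If $\alpha\ge1$, then $f_R\le\sigma^{-n}e^{-(\alpha\Delta)^2/(2\sigma^2)}$ is bounded. If $\rho\ge1$, then $F$ is bounded above, and so is $f_R$. In the remaining case, (1) gives, for every fixed $\lambda>0$,

$$e^{nF}\le C\rho^{-n}e^{-\Delta^2/(2\rho^2)}\le C\rho^{\lambda-n}\alpha^{-\mu\lambda}.\tag{3}$$

For $\lambda=n/(1+\mu)$, the right-hand side is $C\sigma^{-n\mu/(1+\mu)}$. Letting $\mu$ decrease to $1/(n-2)$ along a sequence proves (ii).

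(iii) Again only the case $\alpha,\rho\le1$ matters. With $\lambda=n$, (3) yields $F\le C+\mu\ln(1/\alpha)$. If $c\ge\underline c$, then $\alpha^2+\sigma^2-\alpha c\le\sqrt\alpha$ for small $\alpha$. Lemma B.1(i) then shows that $F+G\to-\infty$ uniformly as $\alpha\to0$. □

The parameters $\theta_{p,\rho}$ have constant intensity, so (i) also applies to the static models of [4–6]. Part (iii) identifies the unrestricted offset as the cause of the divergence for generic data. For digitized data, some $\Delta_p$ vanishes, and (2) gives the faster rate $\epsilon^{-n}$.

### 3.2 Behavior of the EM iterations

Let $M(\theta)$ denote the EM update, that is, the maximizer over $\Theta$ of the expected complete log-likelihood given $R=r$ under $\theta$. Interior points and local maximizers are understood relative to $\Theta$, so they may have some $k_s=0$.

**Proposition 3.2** *For every nonconstant $r$, there are infinitely many disjoint nonempty sets $K_p\subset\Theta$, each of which is mapped into its own interior by $M$. If the values $r_i$ do not all lie in one arithmetic progression, each $K_p$ contains a fixed point of $M$ which is a local maximizer of the likelihood. The likelihoods of these fixed points tend to $+\infty$.*

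*Proof.* By Dirichlet's theorem, we can let $p\to\infty$ along a sequence with gaps at least $2$ and $\Delta_p\to0$. With $q_i$ as above and a constant $\bar\rho$ to be chosen, set

$$K_p=\big\{\theta:\ \rho\le\bar\rho,\ \ |x_i-q_i|\le\tfrac14\ \text{ and }\ p^2/2\le v_i\le2p^2\ \text{ for all }i\big\}.$$

For large $p$, this set contains $\theta_{p,\bar\rho}$. The sets are disjoint because $|d/\alpha-p|\le1/2$ on $K_p$.

*Expectation step.* Let $\theta\in K_p$. For every integer $l$,

$$\frac{P_{v_i}(q_i+l)}{P_{v_i}(q_i)}\le4^{|l|},\qquad\frac{\phi_\rho(x_i-q_i-l)}{\phi_\rho(x_i-q_i)}\le e^{-l^2/(4\bar\rho^2)} .$$

Hence

$$\mathsf E[(Q_i-q_i)^2\mid r]\le\zeta:=\sum_{l\ne0}l^24^{|l|}e^{-l^2/(4\bar\rho^2)}.$$

As $Q_i-q_i$ is an integer, $\bar q_i=\mathsf E[Q_i\mid r]$ satisfies $|\bar q_i-q_i|\le\zeta$. Fix $\bar\rho$ so small that $2\sqrt\zeta<\bar\rho$ and $2\sqrt{n\zeta}+\zeta<1/4$.

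*Maximization step.* Primes denote updated values. The pair $(\alpha',c')$ is the unique minimizer of $n^{-1}\sum_i\mathsf E[(r_i-c-\alpha Q_i)^2\mid r]$, and $\sigma'^2>0$ is the minimum. Put $\beta=\Delta_p+\sqrt\zeta$. Comparison with the gain and offset of $\theta_{p,\bar\rho}$, followed by Jensen's inequality, gives

$$\sigma'\le\beta d/p,\qquad|r_i-c'-\alpha'\bar q_i|\le\sqrt n\,\sigma'.$$

Applying the second inequality to the two extreme observations shows that $\alpha'\ge d/(2p)$ for large $p$. Consequently,

$$\rho'\le2\beta<\bar\rho,\qquad|x_i'-q_i|\le2\sqrt n\,\beta+\zeta<\tfrac14 .$$

The pair $(\ln u_s',k_s')$ minimizes the strictly convex and coercive function $\sum_t\bar q_{s,t}\psi(v_{s,t}/\bar q_{s,t})$. Its value at $v_{s,t}\equiv p^2$ is $O(T)$, since $|\bar q_i-p^2|\le p+1$. Thus $v_i'/p^2\to1$ uniformly on $K_p$. This proves the first assertion.

On $K_p$, the variables $(u,k,\alpha,c)$ range over a compact set. If the data lie in no arithmetic progression, $\max_i\langle x_i\rangle$ is bounded away from zero on this set, so that $f_R\to0$ uniformly as $\sigma\to0$. The likelihood therefore has a maximizer $\theta_p$ on $K_p$.

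The maximization step has a unique solution. Hence $M(\theta_p)\in K_p$ would have a strictly larger likelihood if it differed from $\theta_p$. It follows that $\theta_p=M(\theta_p)$ is an interior point. By (2), its likelihood is at least $(31d\Delta_p)^{-n}$. □

## 4 Performance of constrained estimators

### 4.1 Consistency threshold

We now let $T\to\infty$, with $S\ge1$ an arbitrary function of $T$. The data are generated under a parameter $\theta^\circ$ satisfying the following assumptions:

- $\alpha_\circ$, $c_\circ$ and $\sigma_\circ$ are fixed;
- all the intensities $v_i^\circ$ lie in a fixed interval $[\underline v,\overline v]\subset(0,+\infty)$.

In particular, the total bleaching $k_s^\circ T$ stays bounded. Define

$$\tau_n^2=\min_{\ell\in\mathcal C}\frac1n\sum_i\mathsf E(R_i-\ell_i)^2,\qquad\mathcal N_n=\frac12\ln(2\pi e\tau_n^2)+\frac1n\sum_i\int f_i^\circ\ln f_i^\circ .$$

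Equivalently, $n\mathcal N_n$ is the least Kullback-Leibler divergence from the law of $R$ to a Gaussian law with mean in $\mathcal C$ and scalar covariance matrix.

The sequence $\mathcal N_n$ is bounded. It is also bounded away from zero, by Pinsker's inequality. Indeed, the possible laws of $R_i$ form a weakly compact set, disjoint from the weakly closed set of possibly degenerate Gaussian laws. Passing to a subsequence if necessary, we assume that $\mathcal N_n\to\mathcal N>0$.

We consider two kinds of deterministic constraint sets $\Theta_n$, and attach a number $\chi$ to each.

**(a) Floor.** Let $\epsilon_n\to0$ and $n^{-1}\ln(1/\epsilon_n)\to\kappa\in[0,+\infty)$. We require

$$\{\min(\alpha,\sigma)\ge\epsilon_n\}\subset\Theta_n\subset\{\max(\alpha,\sigma)\ge\epsilon_n\},\qquad\text{and set }\chi=\kappa .$$

This covers a floor on $\sigma$, on $\alpha$, or on both.

**(b) Ratio bound.** Let $0<\underline\rho\le\sigma_\circ/\alpha_\circ$. We require

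$$\{\rho=\underline\rho\}\cup\{\theta^\circ\}\subset\Theta_n\subset\{\rho\ge\underline\rho\},\qquad\text{and set }\chi=\ln\vartheta_{\underline\rho}(0).$$

A *constrained maximum likelihood estimator* is any $\widehat\theta\in\Theta_n$ such that $\mathcal L(\widehat\theta)\ge\sup_{\Theta_n}\mathcal L-o_{\mathsf P}(1)$.

**Proposition 4.1** *Under the above assumptions, in both cases and with all limits in probability,*

$$\sup_{\Theta_n}\mathcal L-\mathcal L(\theta^\circ)\to\max(\chi-\mathcal N,0).\tag{4}$$

*Moreover, every constrained maximum likelihood estimator has the following properties.*

*(i) If $\chi<\mathcal N$, then*

$$(\widehat\alpha,\widehat c,\widehat\sigma)\to(\alpha_\circ,c_\circ,\sigma_\circ),\qquad\frac1n\sum_i\min(|\widehat v_i-v_i^\circ|,1)\to0 .$$

*(ii) If $\chi>\mathcal N$, then $\widehat\alpha\to0$, $\widehat\sigma\to0$ and $\widehat\alpha\,\widehat c+\tau_n^2\to0$, so that $\widehat c\to-\infty$. In case (a), furthermore,*

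$$\frac1n\ln\widehat\alpha\to-\kappa,\qquad D(\widehat\sigma/\widehat\alpha)\to\kappa .$$

*Proof.* **Step 1: the data.** The $R_i$ have uniformly bounded moments of each order. Consider the independent events

$$\{R_{s,2j-1}\in[-2,-1],\ R_{s,2j}\in[1,2]\}.$$

Their probabilities are bounded away from zero. Every mean array is nonincreasing in $t$. On such an event, one of the two observations is therefore at distance at least $1$ from $m_i$, whatever $\theta$ is. Hence there is a constant $B$ such that $R$ is $B$-regular w.h.p., and Lemma B.1 applies.

Let $\Pi$ be the orthogonal projection onto the $2S$-dimensional space of arrays affine in $t$. We have

$$\operatorname{dist}^2(y,\mathcal C)=\|y-\Pi y\|^2+\operatorname{dist}^2(\Pi y,\mathcal C),\qquad\mathsf E\|\Pi(R-\mathsf ER)\|^2=O(S)=o(n).$$

With Chebyshev's inequality, this gives $\widehat\tau^2=\tau_n^2+o_{\mathsf P}(1)$. Since $|\ln f_i^\circ(y)|\le C(1+y^2)$, the law of large numbers then yields

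$$\mathcal L(\theta^\circ)=G_0+\mathcal N+o_{\mathsf P}(1).\tag{5}$$

**Step 2: upper bound for small gains.** Write $\Omega_a=\{\max(\alpha,\sigma)\le a\}$. We claim that, for every $\eta>0$, there is $a>0$ such that w.h.p.

$$F\le\chi+2\eta\quad\text{and}\quad G\le G_0+\eta\qquad\text{on }\Theta_n\cap\Omega_a.\tag{6}$$

The bound on $G$ is Lemma B.1(ii). In case (b), $F\le\ln\vartheta_\rho(0)\le\chi$. In case (a), choose $\rho_2$ with $\ln\vartheta_{\rho_2}(0)\le\eta$. If $\rho\ge\rho_2$, then $F\le\eta$. If $\rho\le\rho_2$, then $1/\alpha\le e^{(\kappa+\eta)n}$ for large $n$, and parts (i) and (ii) of Lemma C.1 give the claim.

**Step 3: lower bound.** Suppose that $\chi>0$, and let $\eta\in(0,\chi)$.

In case (a), choose $\rho$ with $D(\rho)=\kappa-\eta$, and let $\omega$ be given by Lemma C.1(iii) with exponent $\kappa-\eta/2$. In case (b), take $\rho=\underline\rho$. Dirichlet's theorem, applied to the numbers $e^nR_i$, gives $\omega\ge e^n$ with $\max_i\langle\omega R_i\rangle\le1/n$.

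In both cases, set $\alpha=1/\omega$ and $\sigma=\rho\alpha$, and choose $c\in\alpha\mathbb Z$, $u$ and $k$ by Lemma B.1(iii). W.h.p., the resulting parameter belongs to $\Theta_n$ and satisfies $F\ge\chi-2\eta$ and $G=G_0+o(1)$. Thus

$$\sup_{\Theta_n}\mathcal L\ge G_0+\chi-o_{\mathsf P}(1).\tag{7}$$

By Lemma D.1, $\mathcal L\le\mathcal L(\theta^\circ)+o_{\mathsf P}(1)$ uniformly outside each $\Omega_a$. As $\theta^\circ\in\Theta_n$ for large $n$, (4) follows from (5)–(7).

**Step 4: below the threshold.** If $\chi<\mathcal N$, then (5) and (6) show that, for some $a$, $\widehat\theta\notin\Omega_a$ w.h.p. By Lemma D.1, the average squared Hellinger distance between the fitted and the true marginal densities tends to zero.

A Poisson-Gaussian law is infinitely divisible, with Lévy measure $v\delta_\alpha$. When infinitely divisible laws converge weakly, their Lévy measures converge against bounded continuous functions vanishing near zero [14, Thm. 8.7]. Weak convergence to a Poisson-Gaussian law therefore forces $(v,\alpha)$ to converge. After dividing the characteristic functions by their Poisson factors, we see that $(c,\sigma)$ converges too.

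By compactness of $[\underline v,\overline v]$, a small Hellinger distance to $f_i^\circ$ thus implies, uniformly in $i$, that $(v_i,\alpha,c,\sigma)$ is close to its true value. This proves (i).

**Step 5: above the threshold.** If $\chi>\mathcal N$, then (4) and Lemma D.1 imply $\max(\widehat\alpha,\widehat\sigma)\to0$. Comparing (6) with (7), we get

$$F(\widehat\theta)\to\chi,\qquad G(\widehat\theta)-G_0\to0 .$$

The second limit and Lemma B.1(ii) give $\widehat\alpha\,\widehat c+\widehat\tau^2\to0$.

In case (a), the first limit shows that $\widehat\rho$ is bounded above by a constant w.h.p. Hence $1/\widehat\alpha\le e^{\kappa'n}$ w.h.p., for every $\kappa'>\kappa$. By Lemma C.1(ii), $\widehat\rho$ then lies w.h.p. in a fixed compact subset of $(0,+\infty)$.

Lemma C.1(i), applied with an exponent $\kappa'<\kappa$, excludes $1/\widehat\alpha\le e^{\kappa'n}$. Applied with $\kappa'>\kappa$, it gives

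$$\kappa-o_{\mathsf P}(1)\le\Phi(\kappa',\widehat\rho)\le\Phi(\kappa,\widehat\rho)+2(\kappa'-\kappa).$$

Therefore $\Phi(\kappa,\widehat\rho)\to\kappa$, and (12) yields $D(\widehat\rho)\to\kappa$. □

### 4.2 Application to a known noise-to-gain ratio

Every vanishing subexponential floor has $\kappa=0$ and is consistent. Ratio bounds behave differently. For $\underline\rho=1$, $0.5$ and $0.1$, $\chi$ is approximately $5\times10^{-9}$, $0.014$ and $1.38$, and $\chi\to+\infty$ as $\underline\rho\to0$. Thus every sufficiently small fixed ratio bound is inconsistent, in contrast with [8]. Even the tightest possible bound can fail.

**Corollary 4.2** *Fix $(\alpha_\circ,c_\circ,\sigma_\circ)$ and consider a uniform static scene, $v_i^\circ=v$. For every sufficiently large $v$, maximum likelihood under the correct constraint $\sigma/\alpha=\sigma_\circ/\alpha_\circ$ gives $\widehat\alpha\to0$ in probability.*

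*Proof.* Let $\rho_\circ=\sigma_\circ/\alpha_\circ$. Under $\theta^\circ$, $x_i$ modulo $1$ has density $\vartheta_{\rho_\circ}$. With the notation of Appendix A, $\tau_n\le h_i$, so that

$$\mathcal N\le D(\rho_\circ)+\tfrac12\ln(2\pi e)+\mathsf E\ln(h_ig_i).$$

For every $\eta>0$, Lemma A.1 gives $h_ig_i\le\phi(z_i)+\eta$ when $v$ is large. As $v\to\infty$, $z_i$ converges in law to a standard normal variable. Letting $v\to\infty$ and then $\eta\to0$, we obtain

$$\limsup_{v\to\infty}\mathcal N\le D(\rho_\circ)<\ln\vartheta_{\rho_\circ}(0).$$

Proposition 4.1(ii) applies. □

## 5 Conclusions

The unrestricted Poisson-Gaussian likelihood has no maximum. For generic data, it has EM fixed points of arbitrarily high likelihood. A larger likelihood is therefore not, by itself, a reason to prefer one calibration to another. This does not contradict the accuracy reported in [1, 4–6], since we do not claim that the initializations used there lead to these fixed points.

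For long unquantized sequences with intensities bounded above and away from zero, both constraints studied here are governed by one comparison. A spurious lattice gains $\chi$ per sample, and its Gaussian envelope loses $\mathcal N$. We have not treated the critical case $\chi=\mathcal N$, nor the corresponding threshold for quantized data.

## A Approximation of the envelope

Set $h_i^2=\alpha^2(v_i+1)+\sigma^2$ and $z_i=(r_i-m_i)/h_i$.

**Lemma A.1** *There is an absolute constant $C$ such that*

$$h_ig_i\le Ce^{-|z_i|},\qquad|h_ig_i-\phi(z_i)|\le C\max(\alpha,\sigma)/h_i .$$

*Proof.* We drop the index. Let $b=h/\alpha$, $b_1=\max(1,\rho)$ and $b_2=\sqrt{v+1}$. Then $z=(x-v)/b$ and $1\le b/\max(b_1,b_2)\le\sqrt2$. We have

$$\alpha g=\sum_jw_jP_v(j),\qquad w_j=\phi_\rho(x-j)/\vartheta_\rho(x),\qquad\sum_jw_j=1 .$$

By (1), $w_j\le2\phi_\rho(x-j)$ if $\rho\ge1$, and $w_j\le e^{1/8-(x-j)^2/2}$ if $\rho\le1$. In both cases,

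$$w_j\le Cb_1^{-1}e^{-2|x-j|/b_1}.\tag{8}$$

For $|y|\le\pi\sqrt v$, the characteristic function of the standardized Poisson law differs from $e^{-y^2/2}$ by at most $|y|^3e^{-2y^2/\pi^2}/(6\sqrt v)$. Fourier inversion gives the classical local limit estimate

$$\big|\sqrt vP_v(j)-\phi\big((j-v)/\sqrt v\big)\big|\le C/\sqrt v\qquad(v\ge1,\ j\in\mathbb Z).\tag{9}$$

In particular, $P_v\le C/\sqrt{v+1}$ for all $v$. The identity

$$P_v(j)=P_{ve^\lambda}(j)\,e^{-\lambda(j-v)+v(e^\lambda-1-\lambda)},$$

with $\lambda=\pm2/b_2$, improves this bound to $P_v(j)\le Cb_2^{-1}e^{-2|j-v|/b_2}$. Since $|z|\le|x-j|/b_1+|j-v|/b_2$, it follows that

$$\alpha ge^{|z|}\le\frac C{b_1b_2}\sum_je^{-|x-j|/b_1-|j-v|/b_2}\le\frac Cb .$$

This is the first inequality. It implies the second one when $b\le4b_1$.

If $b>4b_1$, then $v\ge7b^2/8$ and $b/\sqrt v=1+O(b_1^2/b^2)$. By (8), $\sum_jw_j|j-x|\le Cb_1$. Hence (9) gives

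$$hg=\frac b{\sqrt v}\,\phi\Big(\frac b{\sqrt v}z\Big)+O(b_1/b)=\phi(z)+O(b_1/b).\qquad\square$$

## B The envelope term for small gains

Let $B\ge1$. An array $r$ is called *$B$-regular* if

- $n^{-1}\sum_ir_i^4\le B^4$;
- for every $\theta$, at least $n/B$ indices satisfy both $|r_i|\le B$ and $|r_i-m_i|\ge1/B$.

It is *regular* if this holds for some $B$. Each $\ell\in\mathcal C$ is the limit of the mean arrays $c+|c|e^{\ell_i/|c|}$ as $c\to-\infty$. Regularity therefore implies $B^{-3}\le\widehat\tau^2\le B^2$.

Set $\Lambda=\alpha^2+\sigma^2-\alpha c$, so that $h_i^2=\Lambda+\alpha m_i$.

**Lemma B.1** *Let $r$ be $B$-regular. The following statements hold with constants independent of $r$, $S$ and $T$.*

*(i) If $\Lambda\le\sqrt\alpha\le1$, then $G\le C+\ln(1/\alpha)-\alpha^{-1/4}/C$.*

*(ii) For every $\eta>0$, there is $a>0$ such that $\max(\alpha,\sigma)\le a$ and $G\ge G_0-1$ imply*

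$$\Lambda>0,\qquad G\le G_0-\tfrac12\psi(\widehat\tau^2/\Lambda)+\eta .$$

*In particular, $G\le G_0+\eta$ whenever $\max(\alpha,\sigma)\le a$.*

*(iii) Fix $\gamma>0$. If $\max(\alpha,\sigma)\le e^{-\gamma n}$, one can choose $c\in\alpha\mathbb Z$, $u$ and $k$ so that $G=G_0+o(1)$, uniformly as $n\to\infty$.*

*Proof.* (i) Let $Z=n^{-1}\sum_i|z_i|$ and $\Lambda_+=\max(\Lambda,0)$. At each index provided by regularity, $y=|r_i-m_i|\ge1/B$ and

$$z_i^2\ge\frac{y^2}{\Lambda_++\alpha B+\alpha y}.$$

The right-hand side increases with $y$. Thus

$$Z\ge(\Lambda_++\alpha)^{-1/2}/C.\tag{10}$$

As $h_i\ge\alpha$, Lemma A.1 gives $G\le C+\ln(1/\alpha)-Z$, and (i) follows.

(ii) Consider any sequence of sizes, $B$-regular arrays and parameters with $\max(\alpha,\sigma)\to0$ and $G\ge G_0-1$. It suffices to prove the inequality along this sequence, with $o(1)$ in place of $\eta$. By (i), eventually $\Lambda>\sqrt\alpha$.

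We first bound $\Lambda$ and $Z$. If $\alpha|r_i|\le\Lambda/2$, then

$$\Lambda/2\le\Lambda+\alpha r_i=h_i^2+\alpha h_iz_i\le h_i^2e^{|z_i|}.$$

The other indices have proportion at most $(2B\alpha/\Lambda)^4$, and they satisfy $\sqrt\Lambda/h_i\le\sqrt\Lambda/\alpha\le(\Lambda/\alpha)^2$. Since $\Lambda/\alpha\to\infty$, Lemma A.1 yields

$$\ln(\sqrt\Lambda\,g_i)\le C-|z_i|/2+e_i,\qquad e_i\ge0,\quad\frac1n\sum_ie_i=o(1).\tag{11}$$

Hence $G\le C-\frac12\ln\Lambda-Z/2$. Together with (10) and the lower bound on $G$, this shows that $Z$ is bounded and that $\Lambda$ stays in a compact subset of $(0,+\infty)$. In particular, $c\to-\infty$.

Define

$$\ell_i=|c|\ln(\alpha v_i/|c|)=|c|\ln(1+m_i/|c|).$$

This array belongs to $\mathcal C$. Fix $K$, and let $I=\{i:|r_i|\le K,\ |z_i|\le K\}$. The complement of $I$ has proportion $O(1/K)$. Uniformly on $I$, we have $h_i^2=\Lambda+o(1)$, $m_i$ is bounded, and $\ell_i=m_i+o(1)$. Using Lemma A.1 on $I$ and (11) elsewhere, we obtain

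$$G\le-\tfrac12\ln(2\pi\Lambda)-\frac1{2n\Lambda}\sum_{i\in I}(r_i-\ell_i)^2+O(1/K)+o(1).$$

It remains to restore the omitted indices. Consider one pixel $s$, with norms normalized by $T$. Let $b_s=\|r_s\|_4$, let $\widehat\tau_s^2\le b_s^2$ be the mean squared residual of its best nonincreasing affine fit, and let $\varepsilon_s$ be its proportion of omitted indices. We claim that

$$\|(r_s-\ell_s)1_I\|_2^2\ge\widehat\tau_s^2-81\sqrt{\varepsilon_s}\,b_s^2 .$$

This is immediate if $\varepsilon_s\ge1/16$, or if the left-hand side exceeds $b_s^2$. Otherwise, we use the bound $\|\ell_s\|_\infty\le2\|\ell_s\|_2$, valid for all affine sequences. It gives $\|\ell_s1_{I^c}\|_2\le\|\ell_s\|_2/2$, whence $\|\ell_s\|_2\le2\|\ell_s1_I\|_2\le4b_s$. Thus $\|r_s-\ell_s\|_4\le9b_s$, and the claim follows from the Cauchy-Schwarz inequality.

Averaging over $s$, and using the Cauchy-Schwarz inequality again, we get

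$$G\le-\tfrac12\ln(2\pi\Lambda)-\frac{\widehat\tau^2}{2\Lambda}+O(K^{-1/2})+o(1).$$

The first two terms equal $G_0-\frac12\psi(\widehat\tau^2/\Lambda)$, and $K$ is arbitrary.

(iii) Let $\widehat\ell$ be the projection of $r$ onto $\mathcal C$. Take

$$c=-\alpha\lceil\widehat\tau^2/\alpha^2\rceil,\qquad\alpha v_i=|c|e^{\widehat\ell_i/|c|}.$$

We have $|r_i|\le Bn^{1/4}$ and $\|\widehat\ell_s\|_\infty\le2\|r_s\|_2\le2Bn^{1/4}$. It follows that $m_i-\widehat\ell_i$ and $h_i-\widehat\tau$ are exponentially small in $n$, whereas $\phi(z_i)\ge e^{-C\sqrt n}$. Lemma A.1 gives $g_i=(1+o(1))\phi_{\widehat\tau}(r_i-\widehat\ell_i)$, uniformly in $i$. □

## C The lattice term

We work under the assumptions of Section 4.1. Write

$$F(\omega,\varphi,\rho)=\frac1n\sum_i\ln\vartheta_\rho(\omega R_i-\varphi),\qquad\Phi(\kappa,\rho)=\min_{1/2\le\beta\le2}\frac1\beta\Big(\kappa+\ln\int_0^1\vartheta_\rho^\beta\Big),$$

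so that $F(\theta)=F(1/\alpha,c/\alpha,\rho)$. The function $\Phi$ is continuous. At $\beta=1$, the minimized expression has value $\kappa$ and derivative $D(\rho)-\kappa$. Therefore

$$\Phi(\kappa,\rho)\le\kappa,\qquad\text{with equality only if }D(\rho)=\kappa.\tag{12}$$

The next proof follows the first and second moment analysis of the random energy model [15]. Pairwise independence is obtained by two-point sampling [16].

**Lemma C.1** *Let $\kappa>0$ and $\eta>0$.*

*(i) For every compact $J\subset(0,+\infty)$, there is $\omega_0$ such that, w.h.p., $F(\omega,\varphi,\rho)\le\Phi(\kappa,\rho)+\eta$ for all $\omega\in[\omega_0,e^{\kappa n}]$, $\varphi\in\mathbb R$ and $\rho\in J$.*

*(ii) There are $\omega_0$ and $\rho_1>0$ such that, w.h.p., $F(\omega,\varphi,\rho)\le0$ for all $\omega\in[\omega_0,e^{\kappa n}]$, $\varphi\in\mathbb R$ and $\rho\le\rho_1$.*

*(iii) If $D(\rho)<\kappa$, then w.h.p. some $\omega\in[e^{\kappa n/2},e^{\kappa n}]$ satisfies $F(\omega,0,\rho)\ge D(\rho)-\eta$.*

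*Proof.* (i) The function $\ln\vartheta_\rho(x)$ is Lipschitz on $J\times\mathbb R$, and $n^{-1}\sum_i|R_i|\le C$ w.h.p. It is thus enough to prove the bound with $\eta/2$ on a grid of small fixed mesh in $(\omega,\varphi\bmod1,\rho)$. Such a grid has $O(e^{\kappa n})$ points.

The density of $\omega R_i$ modulo $1$ is a mixture of translates of $\vartheta_{\omega\sigma_\circ}$. It is at most $e^{\eta/8}$ when $\omega_0$ is large. At a grid point, let $\beta$ attain the minimum defining $\Phi$. Markov's inequality gives

$$\mathsf P(F>\Phi+\eta/2)\le\Big(e^{-\beta(\Phi+\eta/2)+\eta/8}\int_0^1\vartheta_\rho^\beta\Big)^n\le e^{-n(\kappa+\eta/8)} .$$

A union bound concludes.

(ii) Define $b$ by $-\ln(\sqrt{2\pi}\,b)=\kappa+3/2$, and let $Y=n^{-1}\sum_i\langle\omega R_i-\varphi\rangle^2$. By (i) and (1), w.h.p. and for all the relevant $(\omega,\varphi)$,

$$\kappa+1\ge F(\omega,\varphi,b)\ge\kappa+\tfrac32-\frac Y{2b^2}.$$

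Thus $Y\ge b^2$. For $\rho\le1$, (1) now gives $F\le\ln(2/\rho)-b^2/(2\rho^2)$, which is negative for small $\rho$.

(iii) We may assume that $\eta<\kappa-D(\rho)$. We use the frequencies $\omega_j=n(1+jn)$, $j\in\mathbb N$. The number $N$ of those in the prescribed interval satisfies $N\sim e^{\kappa n}/n^2$.

The values $F(\omega_j,0,\rho)$ depend only on $U_i=nR_i\bmod1$. The law of $U$ is within total variation $n(\vartheta_{n\sigma_\circ}(0)-1)=o(1)$ of the uniform law on $[0,1)^n$. We may therefore take $U$ uniform.

Write $nU_i=a_i+V_i$, with $a_i$ an integer and $V_i\in[0,1)$. Set $A_i=(a_i+V_i')/n$, where the $V_i'$ are new independent uniform variables on $[0,1)$. The vectors $A$ and $V$ are independent and uniform, and

$$\langle\omega_jR_i-A_i-jV_i\rangle\le1/n .$$

Moreover, the points $A+jV$ of the torus $(\mathbb R/\mathbb Z)^n$ are uniform and pairwise independent. Let

$$E=\Big\{y\in(\mathbb R/\mathbb Z)^n:\ \Big|\frac1n\sum_i\ln\vartheta_\rho(y_i)-D(\rho)\Big|\le\eta/2\Big\}.$$

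By the law of large numbers, $\int_E\prod_i\vartheta_\rho(y_i)\,dy\to1$. The volume of $E$ thus satisfies $|E|\ge\frac12e^{-n(D(\rho)+\eta/2)}$ for large $n$.

By Chebyshev's inequality, the probability that none of the $N$ points belongs to $E$ is at most $1/(N|E|)$, which tends to zero. For a point in $E$, the Lipschitz property gives $F(\omega_j,0,\rho)\ge D(\rho)-\eta/2-O(1/n)$. □

## D The rest of the parameter set

We again work under the assumptions of Section 4.1. Define

$$H_i(\theta)=\int\big(\sqrt{f_i}-\sqrt{f_i^\circ}\big)^2,\qquad\mathcal H(\theta)=\frac1n\sum_iH_i(\theta)\le2 .$$

The second half of the next proof is a bracketing argument in the manner of [17]. Monotonicity in time takes the place of compactness.

**Lemma D.1** *For all $a,\eta>0$, w.h.p., every $\theta$ with $\max(\alpha,\sigma)>a$ satisfies*

$$\mathcal L(\theta)-\mathcal L(\theta^\circ)\le-\mathcal H(\theta)+\eta .$$

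*Proof.* We first treat $\alpha\ge a$ and small $\sigma$. Choose $L$ with $\mathsf P(|R_i|>L)\le1/8$ for all $i$, and divide $[-L,L]$ into cells of length $b\le1$. Each cell has probability at most $b/\sigma_\circ$. The $b$-neighborhood of $c+\alpha\mathbb Z$ meets at most $4(1+(2L+2)/a)$ cells. Choose $b$ so that the product of these two bounds is at most $1/8$.

Apply the law of large numbers to the finitely many cells. W.h.p., for all $\alpha\ge a$ and all $c$, at least half of the observations are at distance at least $b$ from $c+\alpha\mathbb Z$. Then

$$\mathcal L(\theta)\le-\ln\sigma-\frac{b^2}{4\sigma^2}.$$

Since $\mathcal L(\theta^\circ)\ge-C$ w.h.p., there is $a'\in(0,a]$ such that the assertion holds when $\sigma\le a'$.

Now let $\sigma\ge a'$. The densities $f_i$ are bounded by $1/a'$ and are Lipschitz with constant $1/a'^2$. Take large integers $L$ and $1/\delta$. The *signature* of $\theta$ is the collection of integers

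$$\big\lfloor\delta^{-2}\,\mathsf P_\theta(R_{s,t}\le y)\big\rfloor,\qquad y\in\delta\mathbb Z\cap[-L,L].$$

For fixed $(s,y)$, these integers lie in $[0,\delta^{-2}]$. They are nondecreasing in $t$, because Poisson laws are stochastically ordered. The number of signatures is therefore at most

$$(T+1)^{S(2L/\delta+1)/\delta^2}=e^{o(n)}.$$

If two parameters have the same signature, their marginal densities differ by at most $\delta'=2\delta+2\delta/a'^2$ on $[-L,L]$. Choose one representative of each signature. Let $\bar f_i$ be its $i$-th density plus $\delta'$ on $[-L,L]$, and $1/a'$ elsewhere. Every $\theta$ with this signature satisfies $f_i\le\bar f_i$ and

$$A_i:=\int\sqrt{\bar f_if_i^\circ}\le1-\tfrac12H_i(\theta)+\sqrt{2\delta'}\int\sqrt{f_i^\circ}+a'^{-1/2}\int_{|y|>L}\sqrt{f_i^\circ}.$$

The true densities have uniform exponential tails, by Lemma A.1. We can thus fix $L$ and $\delta$ so that the last two terms add up to at most $\eta/4$.

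By Markov's inequality and a union bound, w.h.p. all signatures satisfy

$$\prod_i\sqrt{\bar f_i(R_i)/f_i^\circ(R_i)}\le e^{n\eta/4}\prod_iA_i .$$

Taking logarithms and using $\ln A_i\le A_i-1$ completes the proof. □
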